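# Corrupt Bandits with Changing Privacy Levels: Minimax Regret and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary corrupt bandits in which the corruption scheme may differ for every arm and time step, as it does when users choose their own level of local differential privacy. We prove a regret lower bound for every schedule of schemes and every number $L\ge2$ of stationary segments. We match it up to logarithmic factors with an algorithm that knows neither $L$ nor the future schemes. This adaptivity cannot be extended to $L=1$. With $K$ arms and horizon $T$, a single change of privacy level can force every algorithm to lose a factor $\tilde\Omega((T/K)^{1/6})$, either in stationary environments or in those with one change. The exponent $1/6$ is the exact worst case over all sequences of privacy levels.

## 1 Introduction

Corrupt bandits (Gajane, Urvoy and Kaufmann 2018) model learning from feedback that users randomize to protect their privacy. Gajane (2023) extends the model to abruptly changing rewards and states a regret bound of order $\sqrt{LT}$. That paper remarks that the bound survives when the corruption varies over time, provided the current corruption is known. It also asks for a near-optimal private algorithm that is not told $L$. We determine how far both goals can be met.

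Consider an advertising system whose users set their own privacy levels. To notice that a discarded ad has become attractive, the system must occasionally show it again. Such a check is cheap when permissive users are around and expensive when they are not. Precise data from last month helps to rank the ads, but says nothing about whether they changed today. Learning and checking for changes therefore have different costs, and both depend on the order in which users arrive.

**Main Contributions**

1. We prove a lower bound $\Omega(\Psi_L)$ for every corruption schedule, where $\Psi_L$ is an explicit function of the schedule (Theorem 1).
2. We construct an algorithm with regret $\tilde O(\Psi_L)$ simultaneously for all $L\ge2$. It sees each scheme only when that scheme comes into force (Theorem 2).
3. We show that no algorithm is near-optimal for all $L\ge1$. Over all sequences of privacy levels, the worst unavoidable loss is a factor $\tilde\Theta((T/K)^{1/6})$ (Theorem 3 and Corollary 2).
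4. We give a schedule on which one change costs $\Omega(T^{2/3})$, although a learner told the time of the change pays only $\tilde O(\sqrt T)$ (Proposition 1).

**Related Work.** Without corruption, regret $\tilde O(\sqrt{KLT})$ is attainable for all $L\ge1$ at once (Auer, Gajane and Ortner 2019; Wei and Luo 2021). Later work refines how changes are counted (Suk and Kpotufe 2022; Abbasi-Yadkori, György and Lazić 2023; Levy, Touitou and Rosenberg 2026), but treats all observations as equally informative.

Wei, Hong and Lu (2016) and Zhang (2026) bound dynamic regret through a total variance budget. Such a budget cannot describe our problem, since it ignores the order of the users and one nearly silent user makes the debiased variance arbitrarily large. He and Gu (2025) prove lower bounds for individual variance sequences in stationary contextual bandits. They also observe that total variance is the wrong measure for a fixed action set.

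The closest adaptation result is by Zhang (2026), who proves a loss of $\Omega((T/K)^{1/4})$ when rewards are promised to be deterministic. Our rewards are Bernoulli, a class in which adaptation is free at any constant privacy level, and we bound the loss from both sides.

Our lower bounds build on the idea of Garivier and Moulines (2011) of hiding a change in an under-explored window. Our algorithm uses phased elimination (Auer and Ortner 2010). From Auer, Gajane and Ortner (2019) it takes random checks that become more frequent after each restart. The new ingredients are the quantity $\Psi_L$ and an online rule that selects the users on whom to check.

## 2 Non-Stationary Corrupt Bandits with a Corruption Schedule

The arms are $A=\{1,\dots,K\}$, where $2\le K\le T$. Pulling arm $a$ at time $t$ yields a hidden Bernoulli reward with mean $\mu_{a,t}$, independently of the past. The means are fixed in advance. Let $\mathcal E_L$, for $1\le L\le T$, be the set of environments with at most $L$ stationary segments. Thus $\mathcal E_1$ consists of the stationary environments.

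A *corruption scheme* is a pair $(Q^0,Q^1)$ of distributions on a finite set. When the reward is $r$, the learner observes a draw from $Q^r$. A *schedule* assigns a scheme to each pair $(a,t)$ and is also fixed in advance. The schemes for time $t$ are revealed before the arm $\hat a_t$ is chosen. For an algorithm $\mathcal A$, let

$$\mathrm{Reg}_L(\mathcal A)=\sup_{\mathcal E_L}\ \mathbb E\sum_{t=1}^T\Big(\max_a\mu_{a,t}-\mu_{\hat a_t,t}\Big).$$

The *minimax regret* $R_L$ is the infimum of $\mathrm{Reg}_L$ over algorithms that know $L$ and the entire schedule. All constants below are absolute, and tildes hide only powers of $\log T$.

For a scheme, define

$$\bar Q=\frac{Q^0+Q^1}2,\qquad \phi=\frac{Q^1-Q^0}{Q^1+Q^0},\qquad v=\sum_f\bar Q(f)\phi(f)^2\in[0,1].$$

The number $v$ is the Le Cam divergence between $Q^0$ and $Q^1$. We call $v_{a,t}$ the *information* of arm $a$ at time $t$. A schedule is *arm-independent* if $v_{a,t}=v_t$ for all $a$.

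**Randomized Response.** An $\epsilon$-locally differentially private scheme satisfies $e^{-\epsilon}Q^0\le Q^1\le e^\epsilon Q^0$. Hence $v\le\kappa^2$, where $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. Randomized response reports the true reward with probability $(1+\kappa)/2$ and attains $v=\kappa^2$. A sequence of privacy levels thus gives an arm-independent schedule with $v_t=\kappa_t^2$.

## 3 The Lower Bound

We first measure how many pulls it takes to check all the arms within a window.

**Definition 1 (Inspection cost).** For an interval $J$ and $x\ge1$, let $n(J,x)$ be the largest integer $m\le|J|$ for which some probability vector $\pi$ on $A$ satisfies

$$\sum_{t\in X}\max_{a}\pi_av_{a,t}\le x\qquad\text{for all }X\subseteq J\text{ with }|X|\le m.$$

We call $\pi$ a *witness*.

However one places $n(J,x)$ pulls in $J$, some arm receives information at most $x$. Always $n(J,x)\ge1$. For an arm-independent schedule the uniform vector is a witness, and $n(J,x)$ is the largest $m$ such that the $m$ largest values of $v_t$ in $J$ sum to at most $Kx$.

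Cut $\{1,\dots,T\}$ into consecutive *blocks* of width $w$, the last possibly shorter. Let $N(w,x)=\sum_Bn(B,x)$, summed over these blocks. For $L\ge2$, define

$$\Psi_L=\sup_{x\ge1}\ \max_{1\le w\le T}\ \frac{\min\{Lw,\ N(w,x)\}}{\sqrt x}.$$

To interpret this, suppose the gaps are about $1/\sqrt x$. The learner can check every block, using $N(w,x)$ suboptimal pulls, or risk missing about $L$ changes that last $w$ steps each.

For arm-independent schedules we also need an elementary stationary counterpart. With $V_t=v_1+\dots+v_t$, let

$$\Psi_1=\max_{t\le T}\ t\min\{1,\sqrt{K/V_t}\}\ \ge\ \sqrt{KT}.$$

**Theorem 1.** *For every schedule and every $L\ge2$, we have $R_L\ge\Psi_L/5000$. For arm-independent schedules, also $R_1\ge\Psi_1/96$.*

Decreasing any $v_{a,t}$ cannot decrease $\Psi_L$. The lower bound for randomized response therefore applies to all schemes with the same privacy levels.

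If $v_{a,t}=v_a>0$ does not depend on time, then (see Appendix D)

$$\Psi_L=\Theta\Big(\min\Big\{T,\sqrt{LT\textstyle\sum_a1/v_a}\Big\}\Big).\tag{1}$$

A constant privacy level thus gives $\min\{T,\sqrt{KLT}/\kappa\}$, a rescaling of the classical rate. Corollary 2 of Gajane (2023) states the bound $\tilde O(K\sqrt{LT}+KL/\kappa^2)$, which consequently cannot hold uniformly in $\epsilon$. For $K=L=2$ and $\kappa=T^{-1/4}$ it reads $\tilde O(\sqrt T)$, whereas $R_2=\Omega(T^{3/4})$.

## 4 The Proposed Algorithm

Our algorithm, AUDIT-CF, eliminates arms in phases and occasionally re-estimates their means. All its estimates come from *plans*, which depend only on the schedule seen so far.

A plan with target $y\ge1$ requests at most one arm per step. An arm is *open* until the information of its requests totals at least $y$. Initially all $K$ arms are open, and the plan is *complete* when none is. The *candidate* at time $t$ is the open arm with the largest $v_{a,t}$, with ties broken by index. We use two kinds of plan.

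- A **learning plan** requests the candidate at every step.
- An **audit plan** of width $w$ operates block by block and keeps a counter $m$, initially $1$. In a block that begins with $u$ open arms, it requests the candidate $a$ exactly when $v_{a,t}\ge yu/m$. The block *fails* if more than $u/2$ arms are open at its end. After a failure, $m$ is doubled.

Let $H=\lfloor\log_2(KT)\rfloor+1$. The *scales* are $j=0,\dots,H-1$, and the widths are the powers of two up to $T$. For each width, the blocks are grouped into consecutive *frames* of $H$ blocks, the last frame possibly shorter.

Plans share the time steps through *lanes*. There is one learning lane and one audit lane for each pair $(j,w)$, giving $M\le H^2+1$ lanes. Set

$$\Delta_j=2^{-j},\qquad y_j=4^j\cdot2M\log(4MKT^2).$$

Each frame of lane $(j,w)$ has its own audit plan, with target $y_j$. The algorithm computes this plan whether or not it runs it.

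Suppose a complete plan in lane $\ell$ requested arm $a$ at the steps $X$. Its estimate of that arm's mean is

$$\hat\mu_a=\frac12+\frac{M}{2\sum_{t\in X}v_{a,t}}\sum_{t\in X}\mathbf 1\{Z_t=\ell\}\,\phi_{a,t}(F_{a,t}),\tag{2}$$

where $Z_t$ is the lane drawn at time $t$ and $F_{a,t}$ is the feedback of arm $a$.

---

**Algorithm 1: AUDIT-CF**

**Input:** $K$, $T$ and a budget $\beta\in[1,\infty]$.

Each epoch $i=1,2,\dots$ begins in phase $0$ with $A_0=A$. Phase $j$ runs a fresh learning plan of scale $j$, with target $y_j$. At each time $t$:

1. For each lane $(j,w)$ in which a frame begins, if phase $j$ of this epoch is over, start the frame's plan with probability
$$\min\Big\{1,\frac{\gamma_i}{Hw+C}\Big\}.$$
Here $C$ counts the requests in the plans of all earlier frames of the lane, whether run or not. We set $\gamma_1=\min\{Hw,\beta/\Delta_j\}$ and $\gamma_i=iHw$ for $i\ge2$.
2. Draw a uniform lane $Z_t$. If it is running a plan of some scale $j$ that requests an arm of $A_j$, pull that arm. Otherwise pull the first arm in the set of the current phase.
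3. If the plan of the current phase $j$ completes, store its estimates $\theta_{a,j}$ for $a\in A_j$. Begin phase $j+1$ at the next step, with
$$A_{j+1}=\{a\in A_j:\ \theta_{a,j}\ge\max_{a'\in A_j}\theta_{a',j}-6\Delta_j\}.$$
4. If a running audit of scale $j$ completes with $|\hat\mu_a-\theta_{a,j}|>2\Delta_j$ for some $a\in A_j$, stop all running plans and begin a new epoch at the next step.

---

Phase $H-1$ never completes, because $y_{H-1}>T$.

**Theorem 2.** *For every schedule and all $L\ge2$, AUDIT-CF satisfies*

$$\mathrm{Reg}_L=O(\log^6T)\Big(\Psi_L+\frac{\Psi_L^2}{L\beta}\Big).$$

*For arm-independent schedules, it also satisfies $\mathrm{Reg}_1=O(\log^3T)(\Psi_1+\beta)$.*

Taking $\beta=\infty$ and $\beta=1$ shows that Theorem 1 is tight.

**Corollary 1.** *For every schedule and all $L\ge2$, we have $R_L=\tilde\Theta(\Psi_L)$. One algorithm attains these rates without knowing $L$ or the future schedule. For arm-independent schedules, $R_1=\tilde\Theta(\Psi_1)$.*

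## 5 Changing Privacy Levels and the Price of Adaptation

At a constant privacy level, $\Psi_1$ and $\Psi_2$ have the same order, so one algorithm is near-optimal for all $L\ge1$. This fails once the level is tightened a single time.

**Theorem 3.** *Let $T$ be even. Suppose the first $T/2$ users apply randomized response with $\epsilon=\log3$, and the others apply it with parameter $\kappa\in(0,1/2]$. Then $R_1=\tilde O(\sqrt{KT})$ and $R_2=\tilde O(\sqrt{KT}/\kappa)$. However, every algorithm, even one that knows the schedule, satisfies*

$$\mathrm{Reg}_2\ge\frac T{192}\qquad\text{or}\qquad\mathrm{Reg}_1\cdot\mathrm{Reg}_2=\Omega\Big(\frac{KT}{\kappa^2}\Big).$$

Theorem 2 attains this product, up to logarithmic factors, for every $\beta$ between $\sqrt{KT}$ and $\sqrt{KT}/\kappa$. Define the price that an algorithm pays for not knowing $L$ as

$$\mathrm{Price}(\mathcal A)=\max_{1\le L\le T}\frac{\mathrm{Reg}_L(\mathcal A)}{R_L}.$$

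**Corollary 2.** *On every arm-independent schedule, AUDIT-CF with $\beta=K^{1/3}T^{2/3}$ has price $\tilde O((T/K)^{1/6})$. For every even $T\ge8K$, there is a sequence of privacy levels on which every algorithm has price $\tilde\Omega((T/K)^{1/6})$.*

Thus the number of changes is not needed, but knowing whether there is any change can be worth a polynomial factor. Two other kinds of side information can matter as well.

**Proposition 1.**

*(a) For $K=2$ and infinitely many $T$, some sequence of privacy levels has $R_2=\Omega(T^{2/3})$, while a learner told the time of the change has regret $\tilde O(\sqrt T)$.*

*(b) Let $T=K^4$. For every algorithm that is not told the future schedule, some arm-dependent schedule gives $\mathrm{Reg}_1=\Omega(\sqrt K\,R_1)$.*

By (a), concatenating independent stationary problems at fixed times cannot prove Theorem 1. By (b), the future schedule can be valuable in a stationary environment, although Corollary 1 shows it is worth only logarithmic factors once changes are allowed.

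## 6 Elements of Mathematical Analysis

We outline the two main proofs here and give complete arguments in the Appendix.

For Theorem 1, we improve a random arm in each block $B$ with probability proportional to $n(B,x)/|B|$. The arm is drawn from the witness of $B$. Both checking the block and ignoring it then cost an amount proportional to $n(B,x)$. These costs add up over all blocks, even though only a few contain a change.

For Theorem 2, the key fact is that a failed block supplies a witness, namely the uniform distribution on the arms left open. An audit that is expensive or incomplete thereby certifies that $N(w,x)$ is large. We bound separately the time spent learning, auditing and relying on outdated estimates. Since the audit probability grows linearly with the epoch index, the detection delays form a harmonic sum. This removes the need to know $L$.

## 7 Concluding Remarks

We determined, up to logarithmic factors, the minimax regret of non-stationary corrupt bandits under every corruption schedule. We also found the worst-case price of adaptation under changing privacy levels. Three questions remain:

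1. Which of the logarithmic factors in Theorem 2 are necessary?
2. What is the full trade-off between $\mathrm{Reg}_1$ and $\mathrm{Reg}_L$ on an arbitrary schedule?
3. Schemes applied to Bernoulli rewards have affine mean-corruption functions. What replaces $\Psi_L$ for time-varying nonlinear ones?

## Appendix A: Proof of Theorem 1

When the mean reward is $\mu$, the feedback has law $P_\mu=\bar Q\,(1+(2\mu-1)\phi)$. Since $\sum_f\bar Q(f)\phi(f)=0$ and $|\phi|\le1$,

$$\mathbb E_\mu\phi=(2\mu-1)v,\qquad\mathbb E_\mu\phi^2\le2v.\tag{3}$$

For $\Delta\le1/4$, bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_{1/2-\Delta},P_{1/2+\Delta})\le\sum_f\bar Q(f)\frac{(4\Delta\phi(f))^2}{1+2\Delta\phi(f)}\le32\Delta^2v.\tag{4}$$

Fix $x\ge1$ and an arm $b$, and put $\Delta=1/(24\sqrt x)$. Let $\nu$ be the mean vector that gives $1/2$ to arm $b$ and $1/2-\Delta$ to the others. For $a\ne b$, let $\nu^a$ be $\nu$ with arm $a$ raised to $1/2+\Delta$.

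**Lemma 1.** *Let $\pi$ be a witness for $n(J,x)$ with $\pi_b\le1/2$. Fix an algorithm and any law of the history before $J$. Let $r_0$ be the expected regret in $J$ when the means in $J$ are $\nu$. Let $r_1$ be the same quantity under $\nu^a$, where $a$ is drawn independently from $\pi$ conditioned on $a\neq b$. Then*

$$r_0\ge\Delta\,n(J,x)/2\qquad\text{or}\qquad r_1\ge\Delta|J|/4.$$

*Proof.* Let $z_{a,t}$ be the probability of pulling $a$ at time $t$ under $\nu$, and let $z_t=\sum_{a\ne b}z_{a,t}\in[0,1]$. Then $r_0=\Delta\sum_{t\in J}z_t$.

Suppose the first inequality fails, so that $\sum_{t\in J}z_t<n(J,x)/2$. Then $\sum_{t\in J}z_t\max_a\pi_av_{a,t}$ is at most the sum of the $n(J,x)$ largest values of $\max_a\pi_av_{a,t}$ in $J$, which is at most $x$.

By the chain rule and (4), the KL divergence between the histories up to the end of $J$ under $\nu$ and $\nu^a$, averaged over $a$, is at most

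$$\sum_{a\ne b}2\pi_a\cdot32\Delta^2\sum_{t\in J}z_{a,t}v_{a,t}\le64\Delta^2x=\frac19.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$. Under $\nu$, arm $b$ is pulled at least $|J|/2$ times in expectation. Under the random $\nu^a$, it is therefore pulled at least $|J|/4$ times in expectation, and each such pull costs $\Delta$. ∎

**The case $L\ge2$.** Fix $x$ and $w$, write $N=N(w,x)$, and choose a witness for each block. Every witness gives weight at most $1/2$ to arm 1 or to arm 2. Hence there are $b\in\{1,2\}$ and a family $\mathcal B$ of blocks whose witnesses have $\pi_b\le1/2$, with $\sum_{B\in\mathcal B}n(B,x)\ge N/2$.

Put $k=\lfloor L/2\rfloor\ge L/3$ and $\alpha=\frac14\min\{1,kw/N\}$. Mark each $B\in\mathcal B$ independently with probability

$$p_B=\alpha\,n(B,x)/|B|\le1/4.$$

Use the means $\nu$ on unmarked blocks. On each marked block use $\nu^a$, with a fresh $a$ drawn as in Lemma 1. Once the $k$-th marked block has begun, keep its means until time $T$. Every resulting environment has at most $2k-1$ changes and so lies in $\mathcal E_L$.

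Allowing for one short block, the expected number of marks is at most $\alpha(N/w+1)\le(k+1)/4\le k/2$. By Markov's inequality, any given $B\in\mathcal B$ is preceded by fewer than $k$ marks with probability at least $1/2$.

Condition on this event. The mark and the arm drawn for $B$ are independent of the earlier history. By Lemma 1, the conditional expected regret in $B$ is

$$(1-p_B)r_0+p_Br_1\ge\min\Big\{\frac38,\frac\alpha4\Big\}\Delta\,n(B,x)=\frac{\alpha\Delta}4\,n(B,x).$$

Summing over $\mathcal B$ gives

$$R_L\ge\frac{\alpha\Delta N}{16}=\frac\Delta{64}\min\{N,kw\}\ge\frac{\min\{N,Lw\}}{4608\sqrt x}.$$

**The case $L=1$.** Take $J=[1,t]$ and $x=\max\{1,V_t/K\}$. Then $n(J,x)=t$, with the uniform witness. Lemma 1 gives $R_1\ge\Delta t/4=t/(96\sqrt x)$. Maximizing over $t$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** *Consider plans with target $y\ge1$ and blocks of width $w$, where $w\le T$ is a power of two. Put $x=6y$.*

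*(a) If a learning plan runs throughout an interval $J$, then $|J|\le(H+2)w+\sum_{B\subseteq J}n(B,x)$.*

*(b) The audit plans of all frames make at most $4HN(w,x)$ requests in total.*

*(c) At most $N(w,x)/w$ full-length frames end with an incomplete audit plan.*

*Proof.* Define failure for learning plans in the same way as for audit plans, and take $m=\infty$ for them. Each arm collects information at most $y+1\le2y$. So in a block $B$ that begins with $u\ge1$ open arms, the requests carry information at most $2yu$.

Suppose $B$ fails, and let $U$ be the set of arms left open, so that $|U|>u/2$. At a step with a request, $\max_{a\in U}v_{a,t}$ is at most the information requested. At any other step it is below $yu/m$. Hence every $X\subseteq B$ with $|X|\le m$ satisfies

$$\sum_{t\in X}\max_{a\in U}v_{a,t}\le3yu<x|U|.$$

Taking $\pi$ uniform on $U$ in Definition 1, we obtain

$$B\text{ fails}\quad\Longrightarrow\quad n(B,x)\ge\min\{m,|B|\}.\tag{5}$$

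A block that does not fail at least halves the number of open arms. This can happen at most $\log_2K+1\le H$ times up to completion, and at most $\log_2K$ times in a plan that stays incomplete.

(a) At most two blocks meet $J$ without being contained in it. At most $H$ of the contained blocks do not fail, and the others have $|B|=n(B,x)$ by (5).

(b) Each request carries information at least $yu/m$, so a block has at most $\min\{2m,w\}$ requests. If $m=1$, this is at most $2\le2n(B,x)$. If $m>1$, an earlier full-length block $B'$ of the same frame failed with counter $m/2$, so (5) gives $\min\{2m,w\}\le4n(B',x)$. A frame $S$ therefore has at most $4H\sum_{B\subseteq S}n(B,x)$ requests. Now sum over frames.

(c) In such a frame, at most $\log_2K$ blocks do not fail, and at most $\log_2w$ fail with $m<w$. Since $H>\log_2K+\log_2w$, some block fails with $m\ge w$. By (5), it contributes $w$ to $N(w,x)$. ∎

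**Concentration.** Draw all the lanes $Z_t$ and all the potential feedbacks $F_{a,t}$ in advance. Then (2) is defined for every complete plan, whether or not it is run. Given the schedule, a learning plan is determined by its scale and starting time, and an audit plan by its lane and frame. So there are at most $2MT$ plans, and all are deterministic.

Consider a complete plan of scale $j$ whose requests lie in one stationary segment. Fix an arm, with mean $\mu_a$ and requested information $V\ge y_j$. The summands in (2) are independent and bounded by $1$ in absolute value. By (3), their variances sum to at most $2V/M$, and $\mathbb E\hat\mu_a=\mu_a$. Bernstein's inequality gives

$$\mathbb P(|\hat\mu_a-\mu_a|>\Delta_j)\le2\exp\Big(-\frac{V\Delta_j^2}{2M}\Big)\le\frac1{2MKT^2}.$$

With probability at least $1-1/T$, all such estimates are therefore accurate to within their $\Delta_j$. The complementary event adds at most $1$ to the regret.

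From now on, fix values of $(Z_t,F_{a,t})$ for which all these estimates are accurate. Expectations refer only to the independent coins in step 1 of the algorithm.

If the means have been constant since an epoch began, the test in step 4 cannot trigger. Each restart thus requires a change inside its epoch, and there are at most $L$ epochs.

**Decomposition of the regret.** Call step $t$ *$j$-stale* if phase $j$ of the current epoch ended before $t$ and $|\mu_{a,t}-\theta_{a,j}|>3\Delta_j$ for some $a\in A_j$. Define three counts:

- $T^{\rm learn}_j$, the number of steps spent in phase $j$;
- $T^{\rm stale}_j$, the number of $j$-stale steps;
- $T^{\rm audit}_j$, the number of pulls made for audits of scale $j$.

Given $t$, let $j$ be the smallest scale at which $t$ contributes to one of these counts. The sets $A_0,A_1,\dots$ are nested, so $\hat a_t\in A_j$. For every $j'<j$, phase $j'$ is over and $t$ is not $j'$-stale.

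Let $a^*$ be optimal at time $t$. If $a^*\in A_{j'}$ with $j'<j$, then $\theta_{a^*,j'}\ge\theta_{a,j'}-6\Delta_{j'}$ for all $a\in A_{j'}$, so $a^*\in A_{j'+1}$. By induction, $a^*\in A_j$. For $j\ge1$, it follows that

$$\mu_{a^*,t}-\mu_{\hat a_t,t}\le\theta_{a^*,j-1}-\theta_{\hat a_t,j-1}+6\Delta_{j-1}\le12\Delta_{j-1}=24\Delta_j.$$

For $j=0$, the bound $24\Delta_0$ is trivial. The total regret is therefore at most

$$24\sum_{j=0}^{H-1}\Delta_j\big(T_j^{\rm learn}+T_j^{\rm audit}+T_j^{\rm stale}\big).\tag{6}$$

**Choice of a width.** Let $L\ge2$ and fix $j$. Write $N(w)=N(w,6y_j)$ and $D=\sqrt{6y_j}\,\Psi_L$. By the definitions of $\Psi_L$ and $y_j$,

$$\min\{Lw,N(w)\}\le D\ \text{ for all }w\le T,\qquad\Delta_jD=O(H^{3/2})\,\Psi_L.\tag{7}$$

If $D\ge T$, each of the three counts is at most $D$. So assume $D<T$, and let $w_*$ be the smallest power of two with $Lw_*>D$. Since $L\ge2$, we have $w_*\le T$. By (7), $N(w_*)\le D$. As $N(1)=T>D$, we have $w_*>1$, and minimality gives $Lw_*\le2D$.

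**Learning.** Phase $j$ occupies at most $L$ disjoint intervals. By Lemma 2(a),

$$T_j^{\rm learn}\le(H+2)Lw_*+N(w_*)=O(HD).\tag{8}$$

**Audits.** In lane $(j,w)$, let $c_s\le Hw$ be the number of requests in the plan of frame $s$, and let $C_s=c_1+\dots+c_s\le T$. Since $Hw+C_{s-1}\ge C_s$,

$$\sum_s\frac{c_s}{Hw+C_{s-1}}\le1+\log T\le H.\tag{9}$$

Also $\gamma_i\le LHw$ in every epoch. By Lemma 2(b), (9) and (7), the expected number of pulls made for this lane is at most $\min\{4HN(w),H^2Lw\}=O(H^2D)$. There are at most $H$ widths, so

$$\mathbb E\,T_j^{\rm audit}=O(H^3D).\tag{10}$$

**Stale steps.** Consider lane $(j,w_*)$. Its full frames have length $W=Hw_*\le2HD/L$. By Lemma 2(b), its plans make $C_*\le4HD$ requests in total.

Call a frame *revealing* if it has full length, lies in one stationary segment, has a complete plan, and begins with a $j$-stale step. Any other frame containing a $j$-stale step is of one of four kinds:

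- the final short frame;
- a frame within which the means change, of which there are at most $L-1$;
- a full frame with an incomplete plan, of which there are at most $D/w_*$ by Lemma 2(c);
- a frame in which phase $j$ of some epoch completes, of which there are at most $L$.

The list is exhaustive because, under constant means, a non-stale step can be followed by a stale one only if new estimates $\theta_{a,j}$ are stored. These four kinds of frame cover at most $2LW+HD=O(HD)$ steps.

Whether a frame is revealing is determined before its coin is tossed. If its audit starts, the epoch ends within the frame. Indeed, unless another audit ends the epoch first, this audit completes and finds $|\hat\mu_a-\theta_{a,j}|>3\Delta_j-\Delta_j$ for an arm that made the first step stale.

So at most one revealing frame beginning in epoch $i$ has its audit started. Each has its audit started with conditional probability at least $q_i=\min\{1,\gamma_i/(W+C_*)\}$. The expected number of revealing frames beginning in epoch $i$ is therefore at most $1/q_i$. Their expected total length over all epochs is at most

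$$W\sum_{i=1}^L\frac1{q_i}\le LW+(W+C_*)\Big(\sum_{i=1}^L\frac1i+\frac{W\Delta_j}\beta\Big).$$

It follows that

$$\mathbb E\,T_j^{\rm stale}=O(H^2D)\Big(1+\frac{\Delta_jD}{L\beta}\Big).\tag{11}$$

Substitute (8), (10) and (11) into (6), and use (7). The expected regret is

$$O(H^{11/2})\,\Psi_L+O(H^6)\,\frac{\Psi_L^2}{L\beta}.$$

Since $H=O(\log T)$, this proves the first claim.

**The case $L=1$.** There is one epoch and no stale step. Since $\gamma_1\le\beta/\Delta_j$, inequality (9) gives $\Delta_j\mathbb E\,T_j^{\rm audit}\le H^2\beta$.

Let $t$ be the last step spent in phase $j$. Every step up to $t$ is a request of the learning plan of one of the phases $0,\dots,j$. As the schedule is arm-independent,

$$V_t\le\sum_{j'\le j}2Ky_{j'}\le3Ky_j.$$

Thus $\Psi_1\ge t/\sqrt{3y_j}$, which gives $\Delta_jT_j^{\rm learn}=O(H^{3/2})\Psi_1$. Summing in (6) proves the second claim. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

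**Theorem 3.** The first half of the schedule has $v_t=1/4$. Hence $V_t\ge t/8$ for all $t$, and $\Psi_1\le\sqrt{8KT}$. Every $v_t$ is at least $\kappa^2$, so monotonicity and (1) give $\Psi_2=O(\sqrt{KT}/\kappa)$. Corollary 1 now yields the bounds on $R_1$ and $R_2$.

Consider an algorithm with $\mathrm{Reg}_2<T/192$, and put $w=\lfloor96\,\mathrm{Reg}_2\rfloor+1\le T/2$. The first step alone forces $\mathrm{Reg}_2\ge1/2$, so $w\le98\,\mathrm{Reg}_2$. The second half contains at least $T/(4w)$ disjoint intervals $J$ of length $w$, each with

$$n(J,1)=\min\{w,\lfloor K/\kappa^2\rfloor\}.$$

Apply Lemma 1 to each $J$, with $x=1$, $b=1$, the uniform witness, and the earlier history generated by $\nu$. An environment that switches to $\nu^a$ at the start of $J$ and stays there belongs to $\mathcal E_2$. Hence $r_1\le\mathrm{Reg}_2<w/96=\Delta|J|/4$, and the lemma forces $r_0\ge n(J,1)/48$. All these costs are incurred in the single stationary environment $\nu$, so

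$$\mathrm{Reg}_1\ge\frac T{192w}\min\{w,\lfloor K/\kappa^2\rfloor\}.$$

The minimum cannot equal $w$, because $\mathrm{Reg}_1\le\mathrm{Reg}_2<T/192$. Therefore

$$\mathrm{Reg}_1\cdot\mathrm{Reg}_2\ge\frac{KT}{384\cdot98\,\kappa^2}.\qquad∎$$

**Corollary 2.** Put $\rho=(T/K)^{1/6}$, so that $\beta=\rho\sqrt{KT}=T/\rho^2$. For $L=1$, we have $\beta\le\rho\Psi_1$. For $L\ge2$, regret never exceeds $T$, and

$$\min\{T,\Psi_L^2/\beta\}\le\Psi_L\sqrt{T/\beta}=\rho\Psi_L.$$

Theorems 1 and 2 give the upper bound on the price.

For the lower bound, use Theorem 3 with $\kappa=\rho^{-2}\le1/2$. Then $T=K\rho^6$, $R_1=\tilde O(K\rho^3)$ and $R_2=\tilde O(K\rho^5)$. The first alternative of the theorem gives $\mathrm{Reg}_2/R_2=\tilde\Omega(\rho)$. The second gives $\mathrm{Reg}_1\mathrm{Reg}_2=\Omega(K^2\rho^{10})$, and hence

$$\frac{\mathrm{Reg}_1}{R_1}\cdot\frac{\mathrm{Reg}_2}{R_2}=\tilde\Omega(\rho^2).$$

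In both cases the price is $\tilde\Omega(\rho)$. ∎

## Appendix D: Proofs of Equation (1) and Proposition 1

**Equation (1).** Put $\Sigma=\sum_a1/v_a$. The minimum of $\max_a\pi_av_a$ is $1/\Sigma$, attained at $\pi_a\propto1/v_a$. Thus $n(J,x)=\min\{|J|,\lfloor x\Sigma\rfloor\}$, and

$$N(w,x)=\Theta\big(T\min\{1,x\Sigma/w\}\big).$$

The upper bound follows from $\min\{Lw,N\}\le\min\{T,\sqrt{LwN}\}$. For the lower bound, take $x=1$ and $w=\min\{T,\lceil\sqrt{T\Sigma/L}\rceil\}$. ∎

**Proposition 1(a).** Let $T=2s^6$ for an integer $s\ge2$. Alternate stretches of length $s^4$ with $\kappa_t=1/2$ and $\kappa_t=1/s$.

Take $w=s^4$ and $x=1$. Each of the $s^2$ stretches of the second kind has inspection cost $2s^2$. So $\Psi_2\ge2s^4$, and Theorem 1 gives $R_2=\Omega(T^{2/3})$.

On the other hand, every interval of length $t$ has total information at least $t/s^2$. If $t\ge2s^4$, it has at least $t/16$. The restriction of the schedule to any interval therefore has $\Psi_1\le8s^3$. A learner told the time of the change can run AUDIT-CF with $\beta=1$ on each segment, for total regret $\tilde O(\sqrt T)$. ∎

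**Proposition 1(b).** For $a\ne1$, let the schedule $\sigma^a$ reveal every reward exactly, except that arm $a$ returns constant feedback after step $K$.

A learner that knows $\sigma^a$ can pull $a$ in the first $K$ steps, pull each other arm $K^2$ times, and then commit to the best empirical mean. The variances of its estimates sum to at most $1/(2K)$, so the expected largest error is at most $1/\sqrt{2K}$. Hence

$$R_1\le K^3+\frac{2T}{\sqrt{2K}}=O(T/\sqrt K).$$

A learner not told the future behaves identically on all these schedules during the first $K$ steps. Take $\nu$ from Appendix A, with $b=1$ and $\Delta=1/24$. Under $\nu$, some arm $a\ne1$ is pulled at most twice in expectation during those steps.

On $\sigma^a$, inequality (4) bounds the KL divergence between the entire histories under $\nu$ and $\nu^a$ by $64\Delta^2=1/9$. If arm 1 is pulled fewer than $T/2$ times in expectation under $\nu$, the regret there is at least $\Delta T/2$. Otherwise, by Pinsker's inequality, it is pulled at least $T/4$ times in expectation under $\nu^a$. In either case $\mathrm{Reg}_1\ge T/96=\Omega(\sqrt K\,R_1)$. ∎
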